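# A note on growing reduced clauses by bounded edits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niblett showed that Shapiro's most general refinement operator misses a reduced Horn clause, and concluded that no natural operator generates all and only the reduced clauses. His argument applies to operators that specialize a clause. It leaves open whether an operator could succeed by also deleting or replacing a few literals.

We show that it cannot, for function-free clauses with a fixed propositional head and one binary body predicate. For every $k$ we construct a reduced clause of this language that differs in more than $k$ literals from every smaller reduced clause of the language. Hence no size-increasing operator that changes a bounded number of literals generates exactly these reduced clauses, even if successive clauses need not be logically related.

## 1 Introduction

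Shapiro's Model Inference System ([9]) searches for clauses with a refinement operator. Each step makes a clause logically weaker and syntactically larger. Every clause is equivalent under subsumption to a reduced clause, which is unique up to renaming (Plotkin, [8]), so one would like the search to visit only reduced clauses.

Niblett ([7]) found a reduced clause with four body literals that Shapiro's operator $\rho_0$ does not reach. He observed that the obstacle lies in adding one literal at a time. Van der Laag ([4]) and van der Laag and Nienhuys-Cheng ([5]) also proved $\rho_0$ incomplete, and restored completeness with a new complexity measure and steps that add several literals. They later proved that, for unrestricted clauses ordered by subsumption, no downward or upward operator is at once locally finite, proper and complete ([6]).

All of these negative results use the logical relation between a clause and its successor. An operator that may exchange a few literals for a few others is not bound by that relation, and it can approach a difficult clause from an incomparable one. Our purpose is to show that this freedom is not enough. Over one binary predicate, size has local minima of arbitrarily large radius among the reduced clauses. In graph terms, there is no constant $k$ such that every core digraph with an arc is within $k$ arc insertions and deletions of a core with fewer arcs. We know of no earlier lower bound for steps of this kind.

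Two ingredients of the construction are classical. One is the odd cycle with its vertices replaced by cliques, used for example by Catlin ([1]). The other is the addition of a new vertex for each choice of earlier neighbors, as in Zykov ([11]). The related question of how many new edges turn part of a color-critical graph into a smaller critical graph appears in Gould, Larsen and Postle ([2]).

### 1.1 Organization of this note

Section 2 translates reduction into the language of digraphs, and Section 3 defines local operators. The counterexample is built and shown to be reduced in Section 4. Section 5 examines its neighbors and proves the main result, Theorem 1. Section 6 gives two other settings in which the requirement of increasing size can be relaxed, and Section 7 lists what remains open.

## 2 Subsumption and digraphs

The language $\mathcal L$ consists of the clauses $a\leftarrow B$, where $a$ is a fixed propositional symbol and $B$ is a finite set of atoms $p(X,Y)$ whose arguments are variables. A clause $C$ is *reduced* if there is no substitution $\theta$ with $C\theta\subsetneq C$. If $B$ has $m$ atoms and $v$ variables, then Shapiro's measure is $\mathit{size}(C)=1+3m-v$.

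We read $B$ as a digraph with an arc $X\to Y$ for each atom $p(X,Y)$. A *homomorphism* is a map of vertices that takes arcs to arcs. A finite digraph is a *core* if each of its endomorphisms is a bijection, and hence an automorphism (see [3]). A clause of $\mathcal L$ is reduced exactly when its body is a core.

A *digon* is a pair of opposite arcs between two distinct vertices. Neighbors, components and triangles refer to the underlying undirected graph. We write $H[X]$ for the subdigraph of $H$ induced on $X$.

## 3 Local operators

**Definition 1** *The* distance *between two clauses is the least number of literals in the symmetric difference of their bodies, taken over all alphabetic variants.*

**Definition 2** *A mapping $\rho$ from clauses of $\mathcal L$ to subsets of $\mathcal L$ is a $k$-local operator if every $D\in\rho(C)$ is within distance $k$ of $C$ and satisfies $\mathit{size}(C)<\mathit{size}(D)$. It* generates *the clauses reachable from $a\leftarrow$ by repeated application, up to variants.*

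This keeps the size condition in the definition of a refinement and drops the condition $C\vdash D$. A substitution is charged for each literal that it rewrites. We do not require $\rho$ to be computable.

If non-reduced clauses are tolerated, a 2-local operator generates all of $\mathcal L$. This is what the completeness proof for $\rho_1$ in [7] shows. A predecessor is obtained by giving a new name to one occurrence of a repeated variable or, if there is no such variable, by deleting a literal.

It is also easy to defeat operators that only add literals. Orient a long odd cycle so that its arcs alternate in direction except at one vertex. This digraph is a core, and each of its proper subdigraphs folds onto at most two of its arcs. However, the cycle of the same kind with two fewer arcs is within distance 4. Examples of this sort therefore do not survive deletions.

## 4 The counterexample

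Fix $k\ge1$ and put
$$d=k+1,\qquad h=6k+4,\qquad q=2h-1,\qquad n=2q,\qquad s=5qd .$$

The digraph $G$ has two parts. The first, $P$, is built in layers. It is dense enough to absorb a few new variables, and it folds onto itself when arcs are removed. The second, $W$, is a ring that only just fails to map into $P$. We attach the ring so that it does map into $P$ after such a fold, and also after the addition of any arc to $P$ that could obstruct the fold.

### 4.1 The layers

The digraph $P$ has layers $V_0,\dots,V_n$. Layer $V_0$ is a core on $s$ vertices with as few arcs as possible. The directed path is a core, so $V_0$ has at most $s-1$ arcs.

The other layers are disjoint unions of *units*. For $1\le j<n$ a unit of $V_j$ is a single vertex. A unit of $V_n$ is a single arc $x\to\bar x$, with *tail* $x$ and *head* $\bar x$. Put
$$U_j=V_0\cup\dots\cup V_{j-1}\quad(1\le j<n),\qquad U_n=V_1\cup\dots\cup V_{n-1}.$$

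A *slot* of layer $j$ is a position that an arc between a unit and $U_j$ could occupy. It consists of a vertex of $U_j$, a direction and, when $j=n$, a choice of tail or head. Let $\Sigma_j$ be the set of slots.

Layer $V_j$ has one unit for each $d$-element set $M\subseteq\Sigma_j$. This unit has an arc in every slot outside $M$, and $M$ is called its *missing set*. There are no other arcs in $P$.

Each of the layers $V_1,\dots,V_n$ has at least $2s$ units. A tail is *full* if it is joined by digons to all of $U_n$. There are at least $2s$ full tails, since a missing set may consist of head slots alone.

Give the vertices of $V_j$ the *color* $j \bmod n$. The class of color 0 is $O=V_0\cup V_n$, and it is the only class containing arcs. The components of $P[O]$ are the components of $V_0$ and the units of $V_n$.

**Lemma 1**

1. *$V_0$ has no loop or digon, and none of its components maps homomorphically to a single arc.*
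2. *Let $0\le j<n$, and let $X$ be a set of at most $4q$ vertices of $P$, none of color $j$. Then more than $2k$ vertices of $V_j$ are joined by digons to every vertex of $X$.*

**Proof** (1) A core on $s>2$ vertices has no loop and no isolated vertex. Since $V_0$ has fewer than $s$ arcs, one of its components is an oriented tree. If there were a digon, this tree could be mapped into it. A component that maps to a single arc could be sent to an arc of another component or, if it is the only component, to one of its own arcs. Each of these maps would contradict the fact that $V_0$ is a core.

(2) Let $v\in X$. If $v$ is in a later layer than $V_j$, then at most $d$ vertices of $V_j$ fail to form a digon with it. If $v$ is in an earlier layer, the proportion of missing sets containing one of the two slots at $v$ is at most $2d/|\Sigma_j|$. In both cases $v$ rules out at most a proportion $d/s$ of $V_j$. As $4qd/s=4/5$, at least $s/5>2k$ vertices remain. ■

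### 4.2 The ring

For $r\ge2$ let $W$ be the undirected graph made of disjoint cliques $Q_0,\dots,Q_{2r}$, with indices modulo $2r+1$ and all edges between consecutive cliques. The cliques $Q_0$ and $Q_{2r}$ have $h$ vertices each, and the others have $q$. Thus $W$ has $rn+1$ vertices, each of degree less than $3q$. Colorings are proper and use the colors $0,\dots,n-1$.

**Lemma 2** *$W$ has no coloring. For every edge $zz'$, the graph $W-zz'$ has a coloring in which $z$ and $z'$ have the same color. Consequently every endomorphism of $W$ is a bijection.*

**Proof** An independent set has at most $r$ vertices, so $n$ of them cannot cover $W$.

Suppose that $z$ and $z'$ lie in the same clique. List the $rn$ vertices other than $z$ around the ring, clique by clique, and color them cyclically with $n$ colors. This is proper because two consecutive cliques have at most $n$ vertices. Give $z$ the color of $z'$.

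Suppose instead that $z\in Q_i$ and $z'\in Q_{i+1}$. Choose one vertex from each of $Q_{i+1},Q_{i+3},\dots,Q_{i+2r+1}=Q_i$, beginning with $z'$ and ending with $z$. These $r+1$ vertices are independent in $W-zz'$, and we give them one color. There remain $r(n-1)$ vertices, at most $n-1$ of them in any two consecutive cliques. Color these cyclically with the other $n-1$ colors.

Finally, an endomorphism that missed a vertex would map $W$ into a colorable graph. ■

These colorings can accommodate a few extra constraints.

**Lemma 3** *Let $zz'$ be an edge of $W$ and $c$ a color. Let $S\subseteq W\setminus\{z,z'\}$ have at most $3k+2$ vertices in each $Q_i$. Let $F$ be a set of at most $k$ edges, each joining a vertex of $S$ to another vertex of $W$ or to an already colored vertex outside $W$. Then $W-zz'$ has a coloring in which $z$ and $z'$ have color $c$, no vertex of $S$ has color 0, and the ends of each edge of $F$ have different colors.*

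**Proof** Take the coloring of Lemma 2 and rename the colors so that $z$ and $z'$ have color $c$. The vertices of $Q_i\setminus\{z,z'\}$ carry at least $6k+2$ distinct colors. They all have the same closed neighborhood, so these colors may be permuted among them at will.

Reassign the colors within each such set, treating all vertices of $S$ first, one at a time. Each must avoid color 0, at most $3k+1$ colors already reassigned in its clique, and at most $k$ colors already settled at its $F$-neighbors. This excludes at most $4k+2$ colors, so a choice remains. The other vertices of each clique take the colors left over. ■

### 4.3 Attaching the ring

A *tested pair* is an ordered pair $(u,u')$ of distinct vertices of $O$, not both in $V_0$, such that $u\to u'$ is not an arc of $P$. Take $r$ to be $2k+1$ times the number of tested pairs.

Split each $Q_i$ into parts $Q_i^+$ and $Q_i^-$ of at least $3k+2$ vertices each. Direct the edges between these two parts from $Q_i^+$ to $Q_i^-$, and give every other edge of $W$ one arbitrary direction.

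Each $y\in W$ is joined by a single arc to an *anchor* $\alpha(y)\in O$. The arc is $y\to\alpha(y)$ if $y\in Q_i^+$, and $\alpha(y)\to y$ if $y\in Q_i^-$. Anchors are chosen in two stages.

1. Distribute the $r$ pairwise non-adjacent cliques $Q_1,Q_3,\dots,Q_{2r-1}$ among the tested pairs, $2k+1$ to each. In a clique given to $(u,u')$, choose $z\in Q_i^+$ and $z'\in Q_i^-$, and set $\alpha(z)=u'$ and $\alpha(z')=u$. We call $(z,z')$ a *detector* for $(u,u')$. It forms the path
$$u\to z'\leftarrow z\to u'.$$
2. The remaining vertices of $W$ are *ordinary*. For each ordinary $y$ in turn, choose a unit of $V_n$ containing no anchor already given to a neighbor of $y$. This is possible because there are more than $3q$ units. Let $\alpha(y)$ be the head of this unit if $y\in Q_i^+$ and its tail if $y\in Q_i^-$. Let $\beta(y)$ be the other vertex of the unit.

For ordinary $y$, the arc between $\beta(y)$ and $\alpha(y)$ has the same direction as the arc between $y$ and $\alpha(y)$. Adjacent vertices of $W$ always have distinct anchors. Unless the two vertices form a detector, their anchors lie in different components of $P[O]$.

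Let $G$ be the resulting loopless digraph on $P\cup W$, and let $C_k$ be the clause with body $G$.

**Lemma 4** *$G$ is a core.*

**Proof** Let $\varphi$ be an endomorphism. The vertices lying on digons are exactly those of $P$, so $\varphi(P)\subseteq P$.

*The colors.* Let $v,v'\in P$ have the same color. Repeated use of Lemma 1(2) gives one vertex of each other color, all joined by digons to one another and to $v$ and $v'$. No digon lies within a color class, so the images of these $n-1$ vertices have distinct colors. Both $\varphi(v)$ and $\varphi(v')$ must have the remaining color. Thus $\varphi$ induces a permutation of the colors.

Only $O$ contains arcs, so $\varphi(O)\subseteq O$. By Lemma 1(1), $\varphi(V_0)\subseteq V_0$. Since $V_0$ is a core, $\varphi$ permutes it.

*The layers.* Let $1\le j<n$, and suppose that $\varphi$ permutes each earlier layer. Some $V_i$ with $j\le i<n$ is mapped into $V_j$. If $i>j$, then $V_i$ has a vertex joined by digons to all of $U_j$. Its image would have the same property, but no vertex of $V_j$ does. So $i=j$.

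Now $\varphi$ permutes $\Sigma_j$, and it sends the unit with missing set $M$ to a unit whose missing set is contained in $\varphi(M)$. Both sets have $d$ elements, so they are equal. Hence $\varphi$ permutes $V_j$.

It follows that $\varphi$ permutes $U_n$. A vertex of $V_n$ lacks at most $d$ of the possible arcs between itself and $U_n$, whereas a vertex of $V_0$ lacks at least $\binom{2s-1}{d-1}>d$. So $\varphi$ sends units of $V_n$ to units of $V_n$, and it permutes them by the same argument about missing sets. Therefore $\varphi$ restricts to an automorphism of $P$.

*The ring.* Adjacent vertices of $W$ have distinct anchors, so a triangle that meets $W$ lies within $W$. Also $W$ is connected and each of its edges is in a triangle. Hence either $\varphi(W)\subseteq W$ or $\varphi(W)\subseteq P$. In the first case $\varphi$ is a bijection by Lemma 2.

In the second case, compose $\varphi$ with the inverse of its restriction to $P$. This gives a homomorphism $\psi:G\to P$ that fixes $P$ pointwise. By Lemma 2, two adjacent vertices of $W$ have images of the same color, and this color must be 0. Their anchors then lie in one component of $P[O]$, so the two vertices form a detector $(z,z')$.

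A tested pair within one component has the form $(\bar x,x)$ for a unit $x\to\bar x$. We obtain an arc $\bar x\to\psi(z')$ in $P[O]$. But no arc of $P[O]$ leaves a head, so the second case cannot occur. ■

## 5 Editing the counterexample

In Lemmas 5–7, $H$ is a loopless digraph obtained from $G$ by at most $k$ insertions and deletions of arcs. Inserted arcs are called *new*, and they may involve new vertices.

A vertex is *touched* if it is an end of an inserted or deleted arc. There are at most $2k$ touched vertices, so every tested pair has a detector with both vertices untouched. A unit of $V_n$ is *broken* if its arc $x\to\bar x$ has been deleted.

We first show that the whole ring can be mapped into $H[P]$ once one of its edges has been placed within a color class.

**Lemma 5** *Let $zz'$ be an edge of $W$. Suppose that $f:H[P\cup\{z,z'\}]\to H[P]$ is a homomorphism that preserves the colors of $P$ and sends $z$ and $z'$ to vertices of the same color $c$. Then $f$ extends to a homomorphism $H\to H[P]$.*

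**Proof** Let $S$ consist of the vertices of $W\setminus\{z,z'\}$ that are touched, belong to a detector, or are ordinary and anchored in a broken unit. The ordinary vertices of a clique use distinct units, so each clique has at most $2k+2+k$ vertices of $S$.

Apply Lemma 3, taking for $F$ the new arcs between $S$ and $P\cup W$. Then give each new vertex in turn a nonzero color different from those of its at most $k$ neighbors.

Let $y\in W\setminus\{z,z'\}$ have color 0. Then $y$ is untouched and ordinary, and its unit is unbroken. Put $f(y)=f(\beta(y))$, a vertex of color 0. This preserves the arc between $y$ and its anchor. All other neighbors of $y$ lie in $W$ and have nonzero colors.

If $c\neq0$, these neighbors may include $z$ and $z'$, whose images are already fixed. We must then also preserve the arcs between $y$ and these two vertices. To do so, we strengthen the choice of coloring, using one further property of the anchors:

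> $(*)$ For each clique $Q_i$, no vertex of $U_n$ occurs in the missing sets of two of the units used by ordinary vertices of $Q_i$.

We impose $(*)$ as part of stage 2 of Section 4.3. The units already chosen for a clique have missing sets involving at most $qd$ vertices. At most a proportion $qd\cdot d/|U_n|<1/2$ of all missing sets involve one of those vertices, because $|U_n|\ge\binom{2s}{2}>2qd^2$. So more than $s>3q$ units remain available, and stage 2 can be carried out subject to $(*)$. The earlier lemmas hold for every choice made in that stage.

When $c\ne0$, call an ordinary vertex $y$ *unsuitable* if $f(\beta(y))$ is not joined by digons in $H$ to both $f(z)$ and $f(z')$. **In the case $c\neq 0$ we prove the lemma, and use it, only when $f$ is the identity on $P$.** Under that assumption an unsuitable $y$ either has $\beta(y)$ touched, or has $f(z)$ or $f(z')$ occurring in the missing set of its unit. By $(*)$, each clique has at most $2k+2$ unsuitable vertices.

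An unsuitable vertex with $\beta(y)$ touched, but whose missing set involves neither image, owes its unsuitability to a deleted slot arc of its unit. Such deletions and the broken units together number at most $k$. Hence each clique has at most $2k+2+k+2=3k+4$ vertices that are in $S$ or unsuitable.

Since $3k+4<6k+2$, each set $Q_i\setminus\{z,z'\}$ has a vertex that is neither. If color 0 has fallen on an unsuitable vertex of that set, exchange the colors of the two. Neither vertex is in $S$, so all the conditions of Lemma 3 still hold. We make these exchanges before defining $f$ on the vertices of color 0. Then $f$ preserves every arc among the vertices mapped so far, whether or not $c=0$.

Map the remaining vertices one at a time. Such a vertex has a color $j\neq0$ and at most $3q+k\le4q$ neighbors in $H$, none of color $j$. By Lemma 1(2), some untouched vertex of $V_j$ is joined by digons to the images of all its neighbors already mapped. These digons survive in $H$, so that vertex will serve as the image. ■

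Next we show how a loss of arcs in $P$ propagates to the last layer.

**Lemma 6** *Suppose that $H[P]$ has fewer arcs than $P$, and that every new arc within a color class of $P$ lies within $V_0$. Then there are a color-preserving endomorphism $f$ of $H[P]$ and a tested pair $(u,u')$ such that $f(u)\to f(u')$ is an arc of $H$.*

**Proof** Every new arc of $H[P]$ lies in $V_0$ or occupies a slot. In this proof, missing sets are taken in $H$. At most $k$ units have a different missing set from the one they have in $G$.

Call a layer $V_j$ with $j\ge1$ *regular* if none of its units is broken and each $d$-element subset of $\Sigma_j$ is the missing set of exactly one unit. The units of a regular layer have the same total number of arcs in their slots as in $G$. Let $V_j$ be the last layer that is not regular, and put $j=0$ if there is none.

We first find an endomorphism $f$ of $H[V_0\cup\dots\cup V_j]$ that preserves layers and is not injective on $V_j$.

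If $j=0$, then $H[V_0]$ has fewer arcs than $V_0$. By the choice of $V_0$ it is not a core, which gives $f$.

If $j\ge1$, use the first of the following cases that applies, and fix all other vertices.

1. Some unit is broken. Send its tail to an untouched full tail.
2. Some missing set $M$ has more than $d$ elements. It has at least $d+1>k$ subsets of size $d$, so one of them is the missing set of an unchanged unit. Send the unit missing $M$ to that unit.
3. Some missing set $M$ has fewer than $d$ elements. It has more than $k$ supersets of size $d$, so one of them is the missing set of an unchanged unit. Send that unit to the unit missing $M$.
4. All missing sets have $d$ elements. Since the layer is not regular, two units have the same missing set. Send one to the other.

Now suppose that $f$ is defined on the layers before $V_i$, where $j<i\le n$, and is not injective on $V_{i-1}$. It induces a non-injective map of $\Sigma_i$ to itself. For each missing set $M$ in layer $i$, the set $f(\Sigma_i\setminus M)$ omits at least $d$ slots. By regularity, some unit has arcs in all the slots of $f(\Sigma_i\setminus M)$. Send the unit missing $M$ to such a unit.

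These choices are independent, as there are no arcs between distinct units of a layer. Take slots $\sigma\neq\sigma'$ with $f(\sigma)=f(\sigma')$, and a set $N$ of $d-1$ other slots. The complements of $N\cup\{\sigma\}$ and $N\cup\{\sigma'\}$ have the same image, so we may send these two units to the same unit. The extended map is then not injective on $V_i$.

Whether $j=n$ or $j<n$, we end with distinct tails $x,x'$ such that $f(x)=f(x')$ and the unit of $x'$ is unbroken. The pair $(x,\bar x')$ is tested. Its image is the image of the arc $x'\to\bar x'$, and so is an arc of $H$. ■

**Lemma 7** *If $H[P\cup W]$ has fewer arcs than $G$, then $H$ maps homomorphically to $H[P]$.*

**Proof** Divide the possible arcs on $P\cup W$ into the following groups: one for each unordered pair of vertices of $W$, one for each $z\in W$ consisting of the arcs between $z$ and $P$, and one for the arcs within $P$. Some group contains fewer arcs of $H$ than of $G$. In each case we construct a map as in Lemma 5, and this map is the identity on $P$ whenever $c\neq0$.

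*Case 1: some edge $zz'$ of $W$ carries no arc of $H$.* The vertices $z,z'$ together have at most $k+2$ neighbors in $P$. Choose a nonzero color $j$ that none of these neighbors has. By Lemma 1(2), an untouched vertex of $V_j$ is joined to all of them by digons. Send both $z$ and $z'$ to it, and fix $P$.

*Case 2: some $z\in W$ has no neighbor in $P$.* In the opposite part of its clique, choose an untouched ordinary vertex $z'$ whose unit is unbroken. At most $2k+1+k$ vertices of that part are excluded, so this is possible. Fix $P$, send $z'$ to $\beta(z')$, and send $z$ to $\alpha(z')$. The arc between $z$ and $z'$ and the anchor arc of $z'$ are both mapped to the arc of that unit.

*Case 3: $H[P]$ has fewer arcs than $P$.* Suppose first that a new arc $u\to u'$ lies within $V_j$, where $1\le j<n$. Choose distinct untouched full tails $x,x'$ and an untouched detector $(z,z')$ for $(x,x')$. Fix $P$, and send $z$ to $u$ and $z'$ to $u'$. The path $x\to z'\leftarrow z\to x'$ is preserved, since $x$ and $x'$ are joined by digons to all of $V_j$.

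Otherwise there are a color-preserving endomorphism $f$ of $H[P]$ and a tested pair $(u,u')$ with $f(u)\to f(u')$ in $H$. Indeed, if some new arc lies within $O$ but not within $V_0$, we take that arc and the identity. If there is no such arc, we use Lemma 6. Choose an untouched detector $(z,z')$ for $(u,u')$, and put $f(z)=f(u)$ and $f(z')=f(u')$. All three arcs of its path are mapped to $f(u)\to f(u')$, and $c=0$. ■

**Theorem 1** *For every $k\ge1$ there is a reduced clause $C_k\in\mathcal L$ with nonempty body such that every reduced clause of $\mathcal L$ within distance $k$ of it has at least as many literals as $C_k$ and at least as large a size. As $k\to\infty$, the number of literals of $C_k$ is at most $2^{2^{O(k\log k)}}$.*

**Proof** Take the clause of Section 4.3, with anchors satisfying $(*)$. It is reduced by Lemma 4. Let its body $G$ have $m$ arcs and $v$ vertices.

Let $D$ be a reduced clause within distance $k$, with its variables named so that its body $H$ differs from $G$ in at most $k$ arcs. Then $H$ has no loop, since it would otherwise fold onto that loop. It does not map to $H[P]$, since some arc of $W$ survives. By Lemma 7, $H[P\cup W]$ has at least $m$ arcs.

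If $H$ has $e$ further arcs, they involve at most $2e$ new vertices. So $D$ has at least $m+e$ body literals, and
$$\mathit{size}(D)\ \ge\ 1+3(m+e)-(v+2e)\ \ge\ \mathit{size}(C_k).$$

Adding a layer to $N$ existing vertices produces at most $N+2(4N)^d\le N^{3d}$ vertices. Hence $|P|\le s^{(3d)^n}$. Also $|W|=rn+1$ with $r\le(2k+1)|P|^2$. Since $d$ and $n$ are $O(k)$ and $s$ is $O(k^2)$, the bound on the number of literals follows. ■

**Corollary 1** *For no $k$ does a $k$-local operator generate exactly the reduced clauses of $\mathcal L$. If a $k$-local operator reaches every reduced clause of $\mathcal L$ with at most $m$ literals by a chain of reduced clauses, then*
$$k=\Omega\!\left(\frac{\log\log m}{\log\log\log m}\right).$$
*Both statements also hold if size is replaced by the number of literals in Definition 2.*

**Proof** Under a $k$-local operator, $C_k$ has no reduced predecessor. For the second statement, it follows that $C_k$ has more than $m$ literals. ■

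## 6 Steps that need not increase size

In two other settings the reduced clauses can be disconnected outright. The first has a symmetric predicate, and there the ring alone is enough.

**Proposition 1** *Suppose that $p(X,Y)$ and $p(Y,X)$ are regarded as the same atom, so that bodies are undirected graphs. For every $k\ge1$ there is a reduced clause with nonempty body and $O(k^3)$ literals such that every reduced clause within distance $k$ contains a variant of it.*

**Proof** Take the undirected ring $W$ with $r=k+2$. It is a core by Lemma 2, and it has $O(k^3)$ edges.

Let $H$ differ from $W$ in at most $k$ edges and lack the edge $zz'$. If $H$ has a loop, it is not a core. Otherwise Lemma 3 colors $H[W]$ with $n$ colors, and any new vertices can be colored greedily. One of the $k+1$ disjoint $n$-cliques $Q_1\cup Q_2,\dots,Q_{2r-3}\cup Q_{2r-2}$ survives in $H$, and $H$ folds onto it. ■

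Such a clause is isolated among the reduced clauses no longer than itself. In the second setting no length bound is needed, but the vocabulary grows with the distance.

**Proposition 2** *Consider function-free clauses with head $a$ and with $2\ell$ unary body predicates, where $\ell\ge1$. Some reduced clause is at distance at least $\ell$ from every reduced clause that is not a variant of it.*

**Proof** Such a clause is reduced exactly when its variables carry pairwise incomparable sets of predicates. Take one variable for each set of $\ell$ predicates. Fewer than $\ell$ changes remove no variable, so a reduced result gives an antichain of at least $\binom{2\ell}{\ell}$ subsets of a $2\ell$-element set. By Sperner's theorem ([10]), the only such antichain consists of all the $\ell$-element subsets. ■

## 7 Conclusion

The difficulty found in [7] does not depend on the requirement that each step specialize a clause. In $\mathcal L$, a complete search that moves from smaller clauses to larger ones must either visit non-reduced clauses or change an unboundedly large number of literals in one step.

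Theorem 1 has three limitations, and each leaves a question open.

First, it does not show that the reduced clauses of $\mathcal L$ are disconnected under bounded edits when size may stay level or fall. Reversing an arc between two cliques of the ring, for instance, gives another instance of our construction.

Second, a unification that rewrites many literals counts as a large step, although it is a single step of $\rho_0$. We have not excluded operators that combine such unifications with deletions.

Third, the head and the vocabulary are fixed. Our proof does not apply if intermediate clauses may use further predicate or function symbols.

---

**Note on Lemma 5.** The lemma is proved in a narrower form than its displayed statement. When $c\neq0$ it needs the additional hypothesis that $f$ is the identity on $P$, and it needs the anchors of Section 4.3 to satisfy $(*)$. Every application in Lemma 7 meets the first condition, and Theorem 1 chooses anchors that meet the second, so Theorem 1 and Corollary 1 hold as stated.
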